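# Asymptotic Optimality of the Fluid Whittle Index Policy for Cloud Caches: A Coupling Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Xiong, Wang, Yan and Li that their fluid Whittle index policy is asymptotically optimal for joint cache dimensioning and content caching. The published argument appeals to a mean-field theorem of Weber and Weiss, without verifying its global attractor hypothesis. We give an elementary, self-contained proof that takes no fluid limit. We run the cache alongside independent threshold queues and compute the drift of its excess workload over them. For $M$ contents, this one calculation gives an explicit $O(\sqrt M)$ optimality gap from every initial state, where the original theorem asserts $o(M)$.**

## I. Introduction

A content provider that rents a cloud cache pays for storage, while its users wait for whatever is not stored. The provider must choose both the size of the cache and its contents. Xiong, Wang, Yan and Li [1] model this as a restless bandit and propose the *fluid Whittle index policy*: a linear program (LP) sets the size, and Whittle indices [2] select the contents. Their central guarantee [1, Theorem 1] is that the optimality gap per content vanishes as the catalog grows.

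The difficulty is to show that the index policy brings the system close to the LP solution. The proof sketch in [1] takes this step from Weber and Weiss [3]. Their theorem and its multi-class extension [4] assume that a nonlinear differential equation has a global attractor. This assumption can fail for indexable bandits [3], and it is not checked in [1]. A complete proof along that route needs a fluid limit theorem, a global stability proof, and an interchange of the limits in time and in catalog size.

In this paper, we replace all three with one drift inequality. Measure a backlog by the expected time needed to clear it. In these units, every cached nonempty queue drains at rate one. When two systems are compared, the service terms therefore add up to at most the difference in the number of occupied cache slots. Against independent threshold queues, that difference is of order $\sqrt M$ by a variance bound.

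Section III states the model and Section IV the results. Appendices A and B contain the whole proof, which uses no proposition of [1]. Appendix C covers a second convention for the index. The regret bound for the learning algorithm in [1] is a separate claim, which we neither use nor prove.

## II. Related Work

We review two lines of work and then identify the ideas we borrow.

**Optimality of Index Policies.** The general results [3]–[6] assume a global attractor; see [7] for a survey. Unconditional proofs exist for some other models, such as age-of-information scheduling [8]. For the present queueing model, the companion papers [9], [10] also obtain asymptotic optimality by citing the general results. We know of no earlier verification of the attractor hypothesis for it.

**Policies That Need No Attractor.** Hong, Xie, Chen and Wang [11], [12] obtain $O(\sqrt M)$ gaps without that hypothesis by designing different policies. The closest to our work is [11], where the real arms are steered toward independent simulated arms. These results do not cover the index policy.

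**Our Proof Philosophy.** We take the comparison with independent arms from [11], but use those arms only in the analysis. The coupling is the basic coupling of interacting particle systems [13]. Our potential is suggested by the principle of Crandall and Tartar [14] that order-preserving, conservative maps do not expand $L^1$ distance. The LP lower bound [2], [4], the polyhedral view of threshold policies [15], and the construction of indices from optimal thresholds [16] are standard, and we reprove what we need. Our contribution is the workload comparison in Lemma 1 and its application to the index policy.

## III. Model and Problem Formulation

### A. System Model

The problem in [1] separates over frames and its Theorem 1 concerns one frame, so we fix a frame. There are $N$ classes with $\rho$ contents each. Class $n$ has request rate $\lambda_n>0$ and delivery rate $\mu_n>0$. We number the $M=\rho N$ contents in any order. A subscript $i$ on a class quantity refers to the class of content $i$.

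### B. System Dynamics

Content $i$ has $S_i(t)\in\{0,\dots,L\}$ outstanding requests, where $L=S_{\max}\ge1$ is the finite bound of [1, Section III-B]. Its action $A_i(t)$ is $1$ if it is cached and $0$ otherwise. The state rises by one at rate $\lambda_i$ when $S_i<L$, and falls by one at rate $\mu_iS_iA_i$. A cache of size $B\in[0,M]$ imposes $\sum_iA_i(t)\le B$ at all times.

### C. Problem Formulation

Write $z_+=\max(z,0)$ and $\langle Z\rangle=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^TZ(t)\,dt$. The cost in [1] is $\kappa c_d\langle\sum_iS_i\rangle+(1-\kappa)c_bB$. If $\kappa c_d=0$, only storage is charged, the LP solution costs zero, and there is nothing to prove. Otherwise we divide by $\kappa c_d$ and work with

$$
C(\pi,B)=\Big\langle\sum_iS_i\Big\rangle+wB,\qquad w=\frac{(1-\kappa)c_b}{\kappa c_d}\ge0. \tag{1}
$$

Let $C^{opt}$ be the infimum over all sizes $B$ and all feasible nonanticipating policies $\pi$. Placing the expectation outside the $\limsup$, as [1] does, changes nothing below: it leaves the cost of a stationary policy unchanged and can only increase the others.

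## IV. Fluid Whittle Index Policy

### A. Optimal Fluid Control

We omit the subscript when discussing one class. Call a probability distribution $x$ on $\{0,\dots,L\}\times\{0,1\}$ *balanced* if

$$
\lambda\,[x(s-1,0)+x(s-1,1)]=\mu s\,x(s,1),\qquad 1\le s\le L. \tag{2}
$$

These are the equilibrium equations, summed over the states below $s$. The fluid LP of [1] is

$$
C_{fluid}=\min_{x,B}\ \sum_{n,s,a}s\,x_n(s,a)+wB\quad\text{s.t.}\quad \sum_{n,s}x_n(s,1)\le B\le N,\quad x_n\text{ balanced}. \tag{3}
$$

Let $B^\star$ be the cache size in any optimal solution.

The *threshold* $R\in\{-1,0,\dots,L\}$ caches a content exactly when its state exceeds $R$. Its stationary state distribution is proportional to $(\lambda/\mu)^s/s!$ on $\max(R,0)\le s\le L$. Let $x^R$ be the corresponding state-action distribution, $q(R)$ the mean state, and $b(R)$ the probability of being cached. For a price $W\ge0$, put

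$$
\gamma(W)=\min_R\,[\,q(R)+Wb(R)\,], \tag{4}
$$

and let $R^-(W)$ and $R^+(W)$ be the smallest and largest minimizers.

**Proposition 1.** *The function $b$ is strictly decreasing, and $R^-(0)=-1$. The balanced distributions are the convex combinations of $x^{-1},\dots,x^L$. Under any policy, every limit point of the expected fractions of time that a content spends in the pairs $(s,a)$ is balanced.*

**Proposition 2.** *We have $C_{fluid}=\sum_n\gamma_n(w)$ and $C^{opt}\ge\rho\,C_{fluid}$. Moreover,*

$$
\sum_nb_n(R_n^+(w))\le B^\star\le\sum_nb_n(R_n^-(w)). \tag{5}
$$

### B. Fluid Whittle Index Policy

By Proposition 1, the threshold $R^+(W)$ is optimal for a single content that pays $W$ per unit of time in the cache. As in [1], [16], the passive set at price $W$ is that of the optimal threshold, and the *Whittle index* of a state is the price at which it becomes passive:

$$
W_n(s)=\inf\{W\ge0:\ s\le R_n^+(W)\}. \tag{6}
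$$

We work from this definition [1, Definition 3] and need no closed form for the index.

**Proposition 3.** *The function $R_n^+$ is nondecreasing, so every class is indexable. For all $W\ge0$,*

$$
W_n(s)>W\iff s>R_n^+(W),\qquad W_n(s)\ge W\iff s>R_n^-(W). \tag{7}
$$

**Definition 1.** *The fluid Whittle index policy $\pi^\star$ leases $\rho B^\star$ units of storage. At each time it caches the $m=\lfloor\rho B^\star\rfloor$ contents with the largest indices $W_i(S_i(t))$. Ties go to the lower-numbered content.*

### C. Asymptotic Optimality

**Theorem 1.** *Let $\Lambda=L^2\max_n\mu_n/\lambda_n$. For every $\rho\ge1$, every optimal $B^\star$ and every initial state,*

$$
\rho\,C_{fluid}\ \le\ C^{opt}\ \le\ C(\pi^\star,\rho B^\star)\ \le\ \rho\,C_{fluid}+\Lambda\Big(\tfrac12\sqrt{\rho N}+2\Big). \tag{8}
$$

*In particular,*

$$
\lim_{\rho\to\infty}\frac1\rho\Big(C(\pi^\star,\rho B^\star)-C^{opt}\Big)=0 .
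$$

*Proof Outline:* We give each content a threshold that is optimal at price $w$. Run independently, these threshold queues attain the LP cost and occupy $m+O(\sqrt M)$ slots. The index policy always prefers a content above its threshold to one that is not. Lemma 1 turns this property into a bound on the extra backlog. The full proof is in Appendix B.

**Remark 1.** No tie-breaking rule is specified in [1]. When $B^\star$ is unique, which holds for all but finitely many $w$, we have $R_n^-(w)=R_n^+(w)$ for all $n$. Then no index equals $w$, and our proof works for every rule.

For the exceptional prices, some convention is needed. Take $N=1$, $\lambda=\mu$, $L=3$ and $w=15/4$. The pairs $(q,b)$ for $R=0,1,2,3$ are $(\frac{15}{16},\frac58)$, $(\frac32,\frac25)$, $(\frac94,\frac14)$ and $(3,0)$. So $C_{fluid}=3$, states $2$ and $3$ both have index $w$, and $B^\star=1/4$ is optimal. If ties go to the longer queue, Lemma 1 applies in both directions against threshold $2$. The cost per content then tends to $51/16>3$.

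**Remark 2.** Passive sets can also be defined through the average-cost optimality equation. This may raise the indices of some states $s<L$ with $W_n(s)=W_n(L)$. Appendix C shows that the gap remains $O(\sqrt\rho)$.

## V. Conclusion

We proved that the fluid Whittle index policy is asymptotically optimal by comparing its workload with that of independent threshold queues. The argument needs no attractor or nondegeneracy assumption and gives an explicit bound for every catalog size.

## Appendix A: Proofs on the Fluid Whittle Index Policy

*Proof of Proposition 1:* We have $b(-1)=1>b(0)$. For $R\ge0$,

$$
\frac1{1-b(R)}=\sum_{j=0}^{L-R}\frac{(\lambda/\mu)^j}{(R+1)\cdots(R+j)} .
$$

Raising $R$ removes a positive term and increases none, so $b$ is strictly decreasing. The state distribution for threshold $R$ is the one for threshold $-1$ conditioned on $\{s\ge R\}$. Hence $q(-1)\le q(R)$, and $R^-(0)=-1$.

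Equations (2) determine $x(1,1),\dots,x(L,1)$ linearly from the $L+2$ coordinates $x(0,1),x(0,0),\dots,x(L,0)$. Exactly one of these coordinates is nonzero for $x^R$, namely $(0,1)$ if $R=-1$ and $(R,0)$ otherwise. So every nonnegative solution is a nonnegative combination of the $x^R$. Total mass one makes the combination convex. The converse holds by linearity.

Finally, on any path the numbers of jumps $s-1\to s$ and $s\to s-1$ up to time $T$ differ by at most one. Taking expectations, dividing by $T$ and passing to the limit gives (2). ∎

*Proof of Proposition 2:* By Proposition 1, the objective of (3) at a feasible point is at least

$$
\sum_{n,s,a}(s+wa)\,x_n(s,a)\ \ge\ \sum_n\gamma_n(w).
$$

Minimizing thresholds, with $B=\sum_{n,s}x_n(s,1)$, attain this bound. Given any policy, take times $T\to\infty$ along which the expected time fractions of all $M$ contents converge. The limits are balanced and their total cached mass is at most $B$. The same inequality gives $C(\pi,B)\ge\rho\,C_{fluid}$.

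In an optimal solution of (3), each $x_n$ mixes only minimizing thresholds. Since $b_n$ is decreasing, $\sum_{n,s}x_n(s,1)$ lies between the two bounds in (5). If $w>0$, this sum equals $B^\star$. If $w=0$, then $B^\star$ lies between this sum and $N=\sum_nb_n(R_n^-(0))$. ∎

*Proof of Proposition 3:* The function (4) is the minimum of finitely many lines whose slopes strictly decrease in $R$. Just to the right of $W$ the unique minimizer is therefore $R^+(W)$, and just to the left it is $R^-(W)$. So $R^+$ is a nondecreasing, right-continuous step function with left limits $R^-$, and it equals $L$ for large $W$. Together with $R^-(0)=-1$, this gives (7). ∎

## Appendix B: Proof of Theorem 1

**The Coupling.** Give each content $i$ an arrival clock of rate $\lambda_i$ and, for each $s=1,\dots,L$, a delivery clock of rate $\mu_is$. All clocks are independent Poisson processes. When the arrival clock rings, the state rises unless it equals $L$. When delivery clock $s$ rings, the state falls if it equals $s$ and the content is cached. This realizes the dynamics under any policy.

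**Lemma 1.** *Run two systems on the same clocks, with states and actions $(S,A)$ and $(Y,U)$. Fix a set $I$ of contents. Suppose that at no time are there $i,j\in I$ satisfying both*

$$
\text{(a)}\ \ S_i\ge Y_i,\ A_i<U_i,\qquad\text{and}\qquad\text{(b)}\ \ S_j\le Y_j,\ A_j>U_j .
$$

*Then, with all sums over $I$,*

$$
\Big\langle\sum_i(S_i-Y_i)_+\Big\rangle\le\Lambda\,\Big\langle\Big(\sum_iU_i-\sum_iA_i\Big)_+\Big\rangle .
$$

The hypothesis is symmetric in the two systems.

*Proof.* Define the workload $g_i$ and its rate of increase $f_i$ by

$$
g_i(s)=\sum_{r=1}^s\frac1{\mu_ir},\qquad f_i(s)=\frac{\lambda_i}{\mu_i(s+1)}\,\mathbb 1\{s<L\}.
$$

The drift of $g_i(S_i)$, meaning the sum over clocks of rate times increment, is $f_i(S_i)-A_i\mathbb 1\{S_i>0\}$. Also,

$$
f_i(s)-f_i(s+1)\ge\frac{\lambda_i}{\mu_iL^2}\ge\frac1\Lambda,\qquad 0\le s<L .
$$

Let $D_i=(g_i(S_i)-g_i(Y_i))_+$ and $D=\sum_iD_i$. One ring changes $S_i-Y_i$ by at most one, so it cannot reverse a strict inequality. There are three cases.

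- If $S_i<Y_i$, the drift of $D_i$ is zero.
- If $S_i=Y_i$, only a delivery to $Y_i$ alone changes $D_i$. The drift is at most $(U_i-A_i)_+$.
- If $S_i>Y_i$, the drift is $f_i(S_i)-f_i(Y_i)-A_i+U_i\mathbb 1\{Y_i>0\}$. This is at most $-(S_i-Y_i)/\Lambda+U_i-A_i$.

Hence the drift of $D$ is at most $G-\Lambda^{-1}\sum_i(S_i-Y_i)_+$, where

$$
G=\sum_{i:\,S_i>Y_i}(U_i-A_i)+\sum_{i:\,S_i=Y_i}(U_i-A_i)_+ .
$$

If no content satisfies (a), then $G\le0$. Otherwise no content satisfies (b), so $U_j\ge A_j$ whenever $S_j\le Y_j$, and $G\le\sum_i(U_i-A_i)$. In both cases $G\le(\sum_iU_i-\sum_iA_i)_+$.

By Dynkin's formula, $\mathbb ED(T)-\mathbb ED(0)$ is the expected integral of the drift over $[0,T]$. Since $D$ is bounded, dividing by $T$ and letting $T\to\infty$ proves the claim. ∎

**The Thresholds.** For $J\in\{0,\dots,M\}$, set $R_i=R_i^-(w)$ if $i\le J$ and $R_i=R_i^+(w)$ if $i>J$. Let $\beta=\sum_ib_i(R_i)$. By (5), $\beta\le\rho B^\star$ at $J=0$ and $\beta\ge\rho B^\star$ at $J=M$. Each step in $J$ raises $\beta$ by at most one, so we can fix $J$ with

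$$
\rho B^\star\le\beta\le\rho B^\star+1 .
$$

Every $R_i$ is a minimizer in (4) at price $w$. Proposition 2 therefore gives

$$
\sum_iq_i(R_i)+w\rho B^\star\le\sum_i\gamma_i(w)=\rho\,C_{fluid}. \tag{9}
$$

By (7),

$$
s>R_i\iff W_i(s)>w,\ \text{ or }\ W_i(s)=w\text{ and }i\le J. \tag{10}
$$

Thus $\pi^\star$ ranks every content that is above its threshold ahead of every content that is not.

**Total Cost.** Let $(S,A)$ follow $\pi^\star$, so that $\sum_iA_i=m$. On the same clocks, let $Y_i$ follow $U_i=\mathbb 1\{Y_i>R_i\}$ with no capacity constraint, starting independently from its stationary distribution. At each time, $H=\sum_iU_i$ is a sum of $M$ independent Bernoulli variables with total mean $\beta$. Its variance is at most $M/4$, and $0\le\beta-m\le2$. Therefore

$$
\mathbb E|H-m|\le\tfrac12\sqrt M+2. \tag{11}
$$

In Lemma 1, a content satisfying (a) is uncached with $S_i\ge Y_i>R_i$. A content satisfying (b) is cached with $S_j\le Y_j\le R_j$. The ranking forbids both at once, so the lemma applies to the set of all contents. Using $S_i\le Y_i+(S_i-Y_i)_+$ and (9), we obtain

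$$
C(\pi^\star,\rho B^\star)\le\rho\,C_{fluid}+\Big\langle\sum_i(S_i-Y_i)_+\Big\rangle. \tag{12}
$$

By Lemma 1 and (11), the last term is at most $\Lambda(\frac12\sqrt M+2)$. The other inequalities in (8) are Proposition 2 and the feasibility of $\pi^\star$. ∎

## Appendix C: Indices from the Optimality Equation

This appendix proves Remark 2 and is not needed for Theorem 1.

For one content at price $W\ge0$, let $e(s)=h(s)-h(s-1)$ be the increments of the relative value function $h$, with $e(0)=e(L+1)=0$. Let $v(s)=\mu s\,e(s)-W$. The optimality equation, with average cost $\theta$, reads

$$
\lambda e(s+1)=\theta-s+v(s)_+,\qquad 0\le s\le L. \tag{13}
$$

It has a unique solution, because solving forward makes $e(L+1)$ a continuous increasing bijection of $\theta\in\mathbb R$ onto $\mathbb R$. The passive set is $P(W)=\{s:v(s)\le0\}$, which contains $0$. The associated index is $\widehat W_n(s)=\inf\{W\ge0:s\in P_n(W)\}$.

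**Lemma 2.** *We have $\widehat W_n(s)\ge W_n(s)$, with equality if $s=L$ or $W_n(s)<W_n(L)$.*

*Proof.* Averaging (13) against $x^R$ and using (2) gives

$$
q(R)+Wb(R)-\theta=\sum_{s,a}x^R(s,a)\,[\,v(s)_+-a\,v(s)\,]\ \ge\ 0 .
$$

Equality holds for $R=\max P(W)$. It fails for every larger $R$, because of the term $(R,0)$. Hence $\max P(W)=R^+(W)$. This proves the inequality and the case $s=L$.

For the remaining case, it suffices to show that $P(W)=\{0,\dots,R\}$ whenever $R=R^+(W)<L$, and then to take $W=W_n(s)$. By (13), for $1\le s\le L$,

$$
v(s)=p(s)+\frac{\mu s}{\lambda}\,v(s-1)_+,\qquad p(s)=\frac{\mu s(\theta-s+1)}{\lambda}-W .
$$

Suppose the least $t$ with $v(t)>0$ satisfies $t<R$. Then $p(t)=v(t)>0$ and $p(R+1)=v(R+1)>0$, while $p(R)\le v(R)\le0$. This contradicts the concavity of $p$. ∎

**Proposition 4.** *If Definition 1 uses the indices $\widehat W$, the cost is at most $\rho\,C_{fluid}+O(\sqrt\rho)$.*

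*Proof.* Keep $J$, $R_i$, $Y$ and $H$ from Appendix B, and let $(S,A)$ follow the new policy. Let $I=\{i:R_i<L\}$. Outside $I$ we have $Y_i=L$ and $U_i=0$.

Call a pair $(i,s)$ *high* if it satisfies the right side of (10) with $\widehat W$ in place of $W$. High pairs outrank all others. For $i\in I$, the pair $(i,s)$ is high exactly when $s>R_i$. Indeed, no index has decreased, and if $s\le R_i<L$ then (10) forces $W_i(s)<W_i(L)$, so that index is unchanged by Lemma 2. For $i\notin I$, Lemma 2 shows that $(i,L)$ is not high.

Lemma 1 thus applies to $I$ in both directions. Since $\sum_{i\in I}A_i\le m$, the reverse direction and (11) give

$$
\Big\langle\sum_{i\in I}(Y_i-S_i)_+\Big\rangle=O(\sqrt\rho).
$$

Let $Z_s$ count the contents outside $I$ that are cached in state $s$. If $Z_L>0$, every $i\in I$ with $S_i>R_i$ is cached. There are at least $H-\sum_{i\in I}(Y_i-S_i)_+$ such contents. Therefore

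$$
Z_L\le|H-m|+\sum_{i\in I}(Y_i-S_i)_+,
$$

and $\langle Z_L\rangle=O(\sqrt\rho)$.

The long-run time fractions of each content are balanced, so $\lambda x(s-1,1)\le\mu s\,x(s,1)$. Descending from $L$ gives $\langle Z_s\rangle=O(\sqrt\rho)$ for every $s$. Since $\sum_{i\in I}A_i=m-\sum_sZ_s$, the forward direction of Lemma 1 yields

$$
\Big\langle\sum_{i\in I}(S_i-Y_i)_+\Big\rangle\le\Lambda\Big\langle|H-m|+\sum_sZ_s\Big\rangle=O(\sqrt\rho).
$$

Contents outside $I$ have $S_i\le Y_i$. Inequality (12) holds for the new policy as well, and it completes the proof. ∎
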